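\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\bS}{\mathbb{S}}

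\begin{document}
\begin{frontmatter}
\title{A square-root barrier for transform based preconditioning of variable-coefficient wave equations, and a MINRES method that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the all-at-once system of the implicit leap-frog scheme for $u_{tt}=\nabla\cdot(a\nabla u)+f$ on the unit cube, with $N$ unknowns, $n$ time steps and comparable step sizes in space and time. We study all preconditioners that are diagonalized in space by a unitary transform, a class containing the mean-coefficient absolute value block $\alpha$-circulant preconditioner of Lin and Hon. Their quality is measured by a number $\Gamma$: the preconditioned condition number, with an allowance for outliers, times the logarithm of the size and conditioning of the preconditioner. The main result is an uncertainty principle. If one transform is used for two positive $C^2$ coefficients whose ratio is not constant, then the product of the two values of $\Gamma$ is at least of order $n$. Thus no medium-independent transform can guarantee $\Gamma=o(\sqrt n)$. This bound is sharp. We construct a positive definite preconditioner from a local cosine transform with which, for every positive Lipschitz coefficient, MINRES reaches a fixed accuracy in $\mathcal O(\sqrt n)$ time-parallel iterations of cost $\mathcal O(N\log N)$ each. For the sine transform, the best $\Gamma$ has order $n$ for every nonconstant positive continuous coefficient. These lower bounds are spectral. When the coefficient is a nonconstant cosine polynomial, we also prove that every Krylov method with sine transform based preconditioners needs at least order $n$ iterations in the worst case.
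\end{abstract}

\begin{keyword}
All-at-once systems \sep wave equations \sep matrix algebra preconditioners \sep convergence of MINRES \sep local cosine bases \sep lower bounds
\MSC 15B05 \sep 65F08 \sep 65F10 \sep 65M22
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Parallel-in-time (PinT) methods are well developed for parabolic equations, while hyperbolic equations have proved much harder; see the survey \cite{GWZ}. One successful approach collects all time levels in a single linear system and preconditions it by a block circulant \cite{MPW} or block $\alpha$-circulant matrix \cite{LiuWu,LLH}. Lin and Hon \cite{LinHon} took a matrix square root to obtain a positive definite variant, the absolute value block $\alpha$-circulant (ABAC) preconditioner. It can be used with the minimal residual (MINRES) method for wave equations.

The ABAC preconditioner is cheap when a fast transform diagonalizes the spatial matrix. For a variable coefficient, \cite{LinHon} restores this property by using the mean value of the coefficient in the preconditioner. The same device is provably mesh-independent for subdiffusion equations \cite{LNZ}. For waves, \cite[Example 2]{LinHon} reports $8$ to $10$ iterations on all tested meshes, but the theory there does not cover this case. Two questions arise. Can a preconditioner of this kind be mesh-independent in a heterogeneous medium? If not, what is the best that any transform can do? We answer both, for the measure of quality defined below.

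Our model problem is
\begin{equation}\label{eq:wave}
u_{tt}=\nabla\cdot(a(x)\nabla u)+f\quad\text{in }\Omega\times(0,T],\qquad \Omega=(0,1)^d,
\end{equation}
with $u=0$ on $\partial\Omega$ and given initial data. All coefficients in this paper are continuous and positive on $\overline\Omega$. Let $h=1/J$, $m=(J-1)^d$, $\tau=T/n$ with $n\ge3$, and $N=mn$. \emph{Throughout, $r=\tau/h$ lies in a fixed interval $[r_0,r_1]\subset(0,\infty)$}, so $n$ and $J$ are comparable. The scaled central difference matrix $K_a\in\mathbb R^{m\times m}$ is defined by
\[
\langle K_av,v\rangle=r^2\sum_{\text{grid edges }\{x,y\}}a\Big(\frac{x+y}2\Big)|v(x)-v(y)|^2,\qquad v=0\text{ on }\partial\Omega .
\]
We write $K_1$ when $a\equiv1$. The implicit leap-frog scheme \cite{LLX} gives the system $\cT\mathbf u=\mathbf f$, where $K=K_a$ and
\begin{equation}\label{eq:T}
\cT=\cT(K)=\begin{bmatrix}L\\-2I&L\\L&-2I&L\\&\ddots&\ddots&\ddots\\&&L&-2I&L\end{bmatrix},\qquad L=I+\tfrac12K .
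\end{equation}
If $\cY$ reverses the order of the time levels, then $\cY\cT$ is symmetric, and MINRES applies to $\cY\cT\mathbf u=\cY\mathbf f$ \cite{PW,MPW}.

For a unitary matrix $U=[u_1,\dots,u_m]$, consider the algebra
\[
\fA_U=\Big\{\sum_{j=1}^mP_j\otimes u_ju_j^*:\ P_j\in\mathbb C^{n\times n}\Big\}.
\]
Its members are diagonalized in space by $U$ and are arbitrary in time. If $\bS$ is the discrete sine transform, then $\fA_\bS$ contains $\cY$ and all circulant, $\alpha$-circulant and ABAC preconditioners built from a constant coefficient.

\begin{definition}\label{def:Gamma}
Let $\cP_L,\cP_R\in\fA_U$ be invertible and put $\chi=N\cond(\cP_L)\cond(\cP_R)$. For $0\le R<N$, let $\kappa_R$ be the least $\kappa$ such that all but at most $R$ singular values of $\cP_L^{-1}\cT(K)\cP_R^{-1}$ lie in some interval $[s,\kappa s]$. Define
\[
\Gamma(K,U)=\inf_{\cP_L,\cP_R,R}\ \kappa_R\Big(1+\frac Rm\Big)\log\chi\ \ge1 .
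\]
\end{definition}

A Hermitian positive definite (HPD) preconditioner $\cP\in\fA_U$ corresponds to $\cP_L=\cY\cP^{1/2}$ and $\cP_R=\cP^{1/2}$. The singular values are then the moduli of the eigenvalues of $\cP^{-1}\cY\cT$, and $\chi=N\cond(\cP)$. Up to a constant, $\kappa_0\log\chi$ is the standard bound for the number of MINRES iterations that reduce the Euclidean error by the factor $1/N$. Allowing $R>0$ also covers spectra clustered up to $\mathcal O(m)$ outliers. Neither $\log\chi$ nor $1+R/m$ can be omitted (Remark \ref{rem:factors}).

Our results are the following.
\begin{enumerate}
\item[(i)] If $a,b\in C^2(\overline\Omega)$ and $a/b$ is not constant, then for \emph{every} unitary $U$,
\[
\Gamma(K_a,U)\,\Gamma(K_b,U)\ge cn\qquad\text{(Theorem \ref{thm:unc}).}
\]
\item[(ii)] A fast transform that depends only on the grid gives $\Gamma=\mathcal O(\sqrt n)$ for every Lipschitz coefficient. MINRES then reaches a fixed accuracy in $\mathcal O(\sqrt n)$ iterations (Theorem \ref{thm:upper}). Hence (i) is sharp.
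\item[(iii)] For every nonconstant $a$, $\Gamma(K_a,\bS)$ has exact order $n$ (Theorems \ref{thm:sine} and \ref{thm:upper}).
\item[(iv)] If $a$ is a nonconstant cosine polynomial, every Krylov method preconditioned from $\fA_\bS$ needs at least $cn$ iterations for some right-hand sides (Theorem \ref{thm:iter}).
\end{enumerate}
The lower bounds in (i) and (iii) concern the preconditioned singular values. A lower bound on actual iteration counts is proved only in case (iv).

The closest negative results that we know are those of Serra-Capizzano and Tyrtyshnikov \cite{SCT} and of Noutsos, Serra-Capizzano and Vassalos \cite{NSV}. They show that matrix algebra preconditioners fail to be superlinear or optimal for certain multilevel Toeplitz matrices. Our obstruction is different: a good preconditioner for one medium would also be good for a nearby \emph{complex} medium, in which waves grow exponentially. For Helmholtz problems, Graham, Pembery and Spence \cite{GPS} proved that nearby coefficients give a good preconditioner when their difference is at most of the order of the inverse wavenumber. Stolk \cite{Stolk} argued from phase space tilings that a frame giving frequency-independent convergence must be adapted to the medium. Result (i) is a quantitative time-domain counterpart of that observation for orthonormal bases.

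The construction in (ii) combines known tools: the matrix square root of \cite{LinHon}, the exponential scaling behind $\alpha$-circulants, artificial damping as in the shifted Laplacian \cite{EVO}, and local cosine bases \cite{CM,AWW}. The window size $\sqrt h$ is the classical scale of wave packets \cite{CF}, which Demanet and Ying \cite{DY} used to take large time steps.

Section \ref{sec:main} contains the lower bounds, the new preconditioner and its implementation. Section \ref{sec:ex} applies the results to two coefficients, including that of \cite{LinHon}. One technical proof is deferred to the appendix.

\section{Main results}\label{sec:main}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $[X,X']=XX'-X'X$. The matrix of multiplication by a function $\phi$ on the grid is $M_\phi$. Unless stated otherwise, $c,C>0$ depend only on $d,T,r_0,r_1$ and the coefficients, and may change from line to line.

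\subsection{Preliminaries for the analysis}

Let $Z$ be the $n\times n$ lower shift matrix. For $\mu\ge0$ define $\theta=\theta(\mu)\in[0,\pi/2)$ by $\cos\theta=(1+\mu/2)^{-1}$, and put
\begin{equation}\label{eq:symbol}
p(\zeta,\mu)=(1-\zeta)^2+\tfrac12(1+\zeta^2)\mu=(1+\mu/2)(1-e^{\ii\theta}\zeta)(1-e^{-\ii\theta}\zeta).
\end{equation}
Then $\cT(K)=p(Z,K)=(I-Z)^2\otimes I+\frac12(I+Z^2)\otimes K$. By the Chebyshev recurrence, the $k$th block in the first block column of $\cT(K)^{-1}$ is $g_k(K)$, where
\begin{equation}\label{eq:gk}
g_k(\mu)=\cos\theta\,\frac{\sin k\theta}{\sin\theta}.
\end{equation}
This is a polynomial in $(1+\mu/2)^{-1}$, so the formula holds for every complex matrix $K$ with $L$ invertible. If $K$ is HPD with $\|K\|\le\Lambda$, then $\|g_k(K)\|\le k$, and therefore
\begin{equation}\label{eq:condT}
1\le\|\cT\|\le4+\Lambda,\qquad\|\cT^{-1}\|\le n^2 .
\end{equation}

For a matrix $X$ with singular values $\varsigma_i(X)$, set $\Sigma^+(X)=\sum_i\log^+\varsigma_i(X)$, where $\log^+=\max\{\log,0\}$. We use four standard facts.

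\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] \textnormal{(Weyl; \cite[Section 3.3]{HJ})} The eigenvalues of $X$ satisfy $\sum_i\log^+|\lambda_i(X)|\le\Sigma^+(X)$.
\item[(b)] \textnormal{(\cite[Chapter II]{Kato})} Let $K,E$ be Hermitian. The eigenvalues $\mu_i(z)$ of $K+zE$ are continuous, and are locally holomorphic away from isolated points. There is an orthonormal eigenbasis $(v_i)$ of $K$ such that $\mu_i(z)=\mu_i(0)+z\langle Ev_i,v_i\rangle+\mathcal O(|z|^2)$.
\item[(c)] \textnormal{(Two-constants theorem; \cite[Section 4.3]{Ransford})} Let $\varphi$ be continuous on $\{|z|\le\rho,\ \Im z\ge0\}$ and subharmonic inside. If $0\le\varphi\le\Xi$ and $\varphi=0$ on $[-\rho,\rho]$, then $\varphi(\ii y)\le\frac4\pi\Xi\arctan(y/\rho)$ for $0<y<\rho$.
\item[(d)] \textnormal{(\cite{ESW})} If $\cP$ is HPD and the moduli of the eigenvalues of $\cP^{-1}\cY\cT$ lie in $[s,\kappa s]$, then $k$ MINRES iterations multiply the $\cP^{-1}$-norm of the residual by at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^{\lfloor k/2\rfloor}$.
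\end{enumerate}
\end{lemma}

The next lemma says that the matrices of two different media fail to commute at exactly the order $h$.

\begin{lemma}\label{lem:comm}
Let $a,b\in C^2(\overline\Omega)$ with $a/b$ not constant, and put $B=h^{-1}[K_a,K_b]$. For all small $h$ there is a matrix $\widetilde B$ such that
\[
\|B\|+\|\widetilde B\|\le C,\qquad\|[K_a,\widetilde B]\|+\|[K_b,\widetilde B]\|\le Ch,\qquad\tr(\widetilde B^*B)\ge cm .
\]
\end{lemma}
\begin{proof}
All matrices here have a bounded number of nonzero entries per row and column, so entrywise bounds give norm bounds. From $K_a=M_aK_1+\mathcal O(h)$, $[M_a,K_1]=\mathcal O(h)$ and the same relations for $b$, we get $\|B\|\le C$.

Suppose that, away from $\partial\Omega$, two matrices have entries $X(x,x+hl)=f_l(x)$ and $X'(x,x+hl)=\tilde f_l(x)$, with $l$ in a fixed finite subset of $\mathbb Z^d$. Then
\[
[X,X'](x,x+hk)=\sum_{l+l'=k}\Big(f_l(x)\big(\tilde f_{l'}(x+hl)-\tilde f_{l'}(x)\big)-\tilde f_{l'}(x)\big(f_l(x+hl')-f_l(x)\big)\Big).
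\]
If $f_l,\tilde f_l$ are bounded in $C^s$ uniformly in $h$, this is $h$ times a function bounded in $C^{s-1}$. Hence the interior entries of $B$ are bounded in $C^1$. Take $\widetilde B=M_\phi B$ with $0\le\phi\in C_c^\infty(\Omega)$. A second use of the formula gives the commutator bounds.

Finally, with $e_\nu$ the $\nu$th coordinate vector,
\begin{align*}
B(x,x+2he_\nu)&=\frac{r^4}h\Big(a(x+\tfrac h2e_\nu)\,b(x+\tfrac{3h}2e_\nu)-b(x+\tfrac h2e_\nu)\,a(x+\tfrac{3h}2e_\nu)\Big)\\
&=r^4(a\,\partial_\nu b-b\,\partial_\nu a)(x)+\mathcal O(h).
\end{align*}
For some $\nu$ the leading term is bounded away from zero on a ball in $\Omega$. Choose $\phi=1$ on that ball. Then $\tr(\widetilde B^*B)=\sum_{x,y}\phi(x)|B(x,y)|^2\ge cm$.
\end{proof}

\subsection{Lower bounds for transform based preconditioners}

All spectral lower bounds follow from one inequality, which assumes no structure of $K$ or $U$. It shows that most columns of $U$ must resolve the spectrum of $K$ to within $\Gamma/n$.

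\begin{theorem}\label{thm:key}
Let $K\in\mathbb C^{m\times m}$ be HPD with $\|K\|\le\Lambda$, and let $U$ be unitary. For $w>0$ put
\[
\bar\mu_j=\langle Ku_j,u_j\rangle,\qquad\Psi_j=\big(I+\ii(K-\bar\mu_jI)/w\big)^{-1}.
\]
Then, with $C$ depending only on $\Lambda$,
\begin{equation}\label{eq:key}
\frac1m\sum_{j=1}^m\|u_j-\Psi_ju_j\|^2\le\frac{C\,\Gamma(K,U)}{nw}.
\end{equation}
\end{theorem}
\begin{proof}
In this proof constants depend only on $\Lambda$. Fix $\cP_L,\cP_R,R$, and write $\kappa=\kappa_R$ and $\cA=\cP_L^{-1}\cT\cP_R^{-1}$.

\emph{Step 1: normalization.} Scale $\cP_L$ so that $1$ is a singular value of $\cA$ and all but at most $R$ singular values lie in $[1,\kappa]$. Since $\chi\ge n\ge3$, \eqref{eq:condT} gives $\cond(\cA)\le\chi^C$. Using also $\|\cP_L\|\|\cA\|\|\cP_R\|\ge\|\cT\|\ge1$, we obtain
\begin{equation}\label{eq:poly}
\|\cA\|,\quad\|\cA^{-1}\|,\quad\|\cP_L^{-1}\|\|\cP_R^{-1}\|\ \le\ \chi^C .
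\end{equation}
Replace the outlying singular values by $1$ in a singular value decomposition of $\cA$. This gives $\cA=\cG+\cL$ with
\[
\|\cG\|\le\kappa,\quad\|\cG^{-1}\|\le1,\quad\operatorname{rank}\cL\le R,\quad\|\cL\|\le\chi^C,\quad|\det(\cG^{-1}\cA)|\ge\chi^{-CR}.
\]

\emph{Step 2: a disc of complex media.} Let $H=\sum_j\xi_ju_ju_j^*$ with $\xi_j\in[-1,1]$, and let $V=\sum_j\pm u_ju_j^*$ with any signs. Define
\[
\Phi(X)=\tfrac12\big(H(X-VXV)+(X-VXV)H\big),\qquad E=\Phi(K),\qquad K_z=K+zE .
\]
The matrix $E$ is Hermitian. On $N\times N$ matrices, define $\Phi$ in the same way with $I_n\otimes H$ and $I_n\otimes V$. The map $\Phi$ at most doubles the norm and at most quadruples the rank. It annihilates $(I-Z)^2\otimes I$, so $\cT(K_z)=\cT+z\Phi(\cT)$. Since $I_n\otimes H$ and $I_n\otimes V$ commute with $\fA_U$,
\[
\cP_L^{-1}\cT(K_z)\cP_R^{-1}=\cG_z+\cL_z,\qquad\cG_z=\cG+z\Phi(\cG),\quad\cL_z=\cL+z\Phi(\cL).
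\]
Put $\rho=1/(8\kappa(1+\Lambda))$ and let $|z|\le2\rho$. Then $\|\cG_z^{-1}\|\le2$ and $\|(I+K_z/2)^{-1}\|\le4/3$. In particular, the block triangular matrix $\cT(K_z)$ is invertible, and so is $\cX_z=I+\cG_z^{-1}\cL_z$.

At most $5R$ singular values of $\cX_z$ exceed $1$, so $\Sigma^+(\cX_z)\le CR\log\chi$. The function
\[
\log|\det\cX_z|=\Sigma^+(\cX_z)-\Sigma^+(\cX_z^{-1})
\]
is harmonic on $|z|<2\rho$. It is at most $CR\log\chi$ there, and at least $-CR\log\chi$ at $z=0$. By Harnack's inequality it is at least $-CR\log\chi$ for $|z|\le\rho$. Therefore $\Sigma^+(\cX_z^{-1})\le CR\log\chi$ for $|z|\le\rho$.

Now $g_n(K_z)$ is an $m\times m$ block of $\cT(K_z)^{-1}=\cP_R^{-1}\cX_z^{-1}\cG_z^{-1}\cP_L^{-1}$. By \eqref{eq:poly}, $\varsigma_i(g_n(K_z))\le\chi^C\varsigma_i(\cX_z^{-1})$ for $i\le m$. Lemma \ref{lem:std}(a) yields
\begin{equation}\label{eq:growth}
\sum_{i=1}^m\log^+|g_n(\mu_i(z))|\le C(m+R)\log\chi,\qquad|z|\le\rho,
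\end{equation}
where $\mu_i(z)$ are the eigenvalues of $K_z$.

\emph{Step 3: nonreal eigenvalues force growth.} For an eigenvalue $\mu$ of $K_z$, choose a complex $\theta$ with $\cos\theta=(1+\mu/2)^{-1}$ and put $y=|\Im\theta|$. We have $c\le|\cos\theta|\le4/3$, so $y$ and $|\sin\theta|$ are bounded. Since $|\sin n\theta|\ge\sinh ny$, \eqref{eq:gk} gives $ny\le\log^+|g_n(\mu)|+C$. Also $|\Im\mu|=2|\Im\cos\theta|/|\cos\theta|^2\le Cy$. Thus \eqref{eq:growth} implies
\[
\varphi(z):=\sum_i|\Im\mu_i(z)|\le\Xi:=\frac{C(m+R)\log\chi}n,\qquad|z|\le\rho .
\]
By Lemma \ref{lem:std}(b), $\varphi$ is continuous and is subharmonic away from isolated points, hence subharmonic. It vanishes for real $z$. Apply Lemma \ref{lem:std}(c), divide by $y$ and let $y\to0$. This gives $\sum_i|\langle Ev_i,v_i\rangle|\le4\Xi/(\pi\rho)$ for an orthonormal eigenbasis $(v_i)$ of $K$. Taking the infimum over $\cP_L,\cP_R,R$, we conclude that
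\begin{equation}\label{eq:trace}
|\tr(\psi(K)E)|\le\frac{Cm\,\Gamma(K,U)}n\qquad\text{for every function $\psi$ with }|\psi|\le1 .
\end{equation}

\emph{Step 4: choice of $V$, $H$ and $\psi$.} The average of $VKV$ over all signs is $\bar K=\sum_j\bar\mu_ju_ju_j^*$, the Frobenius-optimal approximation familiar from \cite{Chan}. Let $\nu_j$ be the spectral measure of $K$ in the vector $u_j$. Averaging \eqref{eq:trace} gives
\[
\Big|\sum_j\xi_j\int\psi(\mu)(\mu-\bar\mu_j)\,d\nu_j(\mu)\Big|\le\frac{Cm\,\Gamma(K,U)}n .
\]
Use this with $(\psi(\mu),\xi_j)=(\sin t\mu,\cos t\bar\mu_j)$ and with $(\cos t\mu,\sin t\bar\mu_j)$, and subtract. Writing $x=\mu-\bar\mu_j$, we find $|\sum_j\int x\sin(tx)\,d\nu_j|\le Cm\,\Gamma(K,U)/n$ for all $t>0$. Multiplying by $e^{-wt}$ and integrating in $t$ gives
\begin{equation}\label{eq:width}
\sum_j\int\frac{x^2}{w^2+x^2}\,d\nu_j\le\frac{Cm\,\Gamma(K,U)}{nw}.
\end{equation}
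This is \eqref{eq:key}, because $|1-(1+\ii x/w)^{-1}|^2=x^2/(w^2+x^2)$.
\end{proof}

\begin{remark}
Taking $w=\Lambda$ in \eqref{eq:width} gives $\Gamma(K,U)\ge cn\|K-\bar K\|_F^2/m$. This holds on any domain and for any spatial discretization that leads to \eqref{eq:T} with $\|K\|\le\Lambda$.
\end{remark}

By Lemma \ref{lem:comm}, one basis cannot resolve the spectra of two media too well. This is our main lower bound.

\begin{theorem}\label{thm:unc}
Let $a,b\in C^2(\overline\Omega)$ with $a/b$ not constant. There is $c>0$ such that, for all $n$ and every unitary $U\in\mathbb C^{m\times m}$,
\[
\Gamma(K_a,U)\,\Gamma(K_b,U)\ge cn .
\]
\end{theorem}
\begin{proof}
Write $\Gamma_a,\Gamma_b$ for the two factors. Both are at least $1$, so we may assume that $h$ is small. Put
\[
w=\sqrt{h\Gamma_a/\Gamma_b},\qquad w'=\sqrt{h\Gamma_b/\Gamma_a},\qquad\gamma=\sqrt{h\Gamma_a\Gamma_b}.
\]
Then $ww'=h$ and $h\Gamma_a/w=h\Gamma_b/w'=\gamma$. In particular $h/w\le\gamma$ and $h/w'\le\gamma$.

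Fix $j$ and write $u=u_j$. Let $\Psi,\Psi'$ be the matrices $\Psi_j$ of Theorem \ref{thm:key} for $(K_a,w)$ and $(K_b,w')$. Both are normal contractions. Set
\[
\varepsilon_j=\|u-\Psi u\|+\|u-\Psi'u\| .
\]
With $B$ from Lemma \ref{lem:comm} we have $[\Psi^{-1},\Psi'^{-1}]=-B$, and hence
\[
\Psi\Psi'B\Psi'\Psi=-[\Psi,\Psi'].
\]
Both $\Psi\Psi'u$ and $\Psi'\Psi u$ lie within $\varepsilon_j$ of $u$. It follows that
\begin{equation}\label{eq:u1}
\|\Psi\Psi'Bu\|\le\|[\Psi,\Psi']u\|+\|B\|\,\|u-\Psi'\Psi u\|\le C\varepsilon_j .
\end{equation}
Next let $y=\widetilde Bu$. Since $\|[\Psi,\widetilde B]\|\le\|[K_a,\widetilde B]\|/w\le C\gamma$, normality gives
\[
\|y-\Psi^*y\|=\|y-\Psi y\|\le C(\varepsilon_j+\gamma).
\]
The same bound holds for $\Psi'$. Together with \eqref{eq:u1}, this yields
\[
|\langle Bu,\widetilde Bu\rangle|\le|\langle\Psi\Psi'Bu,y\rangle|+|\langle Bu,y-\Psi'^*\Psi^*y\rangle|\le C(\varepsilon_j+\gamma).
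\]
Theorem \ref{thm:key} and the Cauchy--Schwarz inequality give $m^{-1}\sum_j\varepsilon_j\le C\sqrt\gamma$. Averaging over $j$ and using Lemma \ref{lem:comm},
\[
c\le m^{-1}\tr(\widetilde B^*B)\le C(\sqrt\gamma+\gamma).
\]
Thus $\gamma\ge c$, which is the assertion.
\end{proof}

For the sine transform no smoothness is needed. Its columns are
\[
s_j(x)=(2h)^{d/2}\prod_{\nu=1}^d\sin(\pi j_\nu x_\nu),\qquad j\in\{1,\dots,J-1\}^d,
\]
and $K_1s_j=\lambda_js_j$ with $\lambda_j=4r^2\sum_\nu\sin^2(\pi j_\nu h/2)$. Put
\[
\delta(a)=\max a-\min a,\qquad\Var(a)=\int_\Omega a^2-\Big(\int_\Omega a\Big)^2 .
\]

\begin{theorem}\label{thm:sine}
Let $a\in C(\overline\Omega)$ be nonconstant. For all sufficiently large $n$,
\[
\Gamma(K_a,\bS)\ge c\,n\,\Var(a)/\delta(a),
\]
where $c$ depends on $a$ only through an upper bound for $\max a$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:key} with $w=\delta(a)$. The functions $\phi_j=(1+\ii(\lambda_ja-\bar\mu_j)/w)^{-1}$ are bounded and equicontinuous, uniformly in $j$ and $h$. Comparing entries shows that $\|K_aM_{\phi_j}-M_{a\phi_j}K_1\|\to0$ uniformly in $j$ as $h\to0$. Hence $\Psi_j^{-1}M_{\phi_j}s_j=s_j+o(1)$, and so $\Psi_js_j=M_{\phi_j}s_j+o(1)$.

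Since $\lambda_j\min a\le\bar\mu_j\le\lambda_j\max a$, we have $|\lambda_ja-\bar\mu_j|\le4dr_1^2w$. Therefore
\[
\|s_j-\Psi_js_j\|^2\ge\frac{c\lambda_j^2}{w^2}\min_{t\in\mathbb R}\sum_xs_j(x)^2(a(x)-t)^2-o(1).
\]
Restrict to the indices with $J/4\le j_\nu\le3J/4$ for all $\nu$. They form a fixed fraction of all indices and have $\lambda_j\ge c$. Here $s_j^2=h^d\prod_\nu(1-\cos2\pi j_\nu x_\nu)$, and the sums of $\cos2\pi j_\nu x_\nu$ over consecutive grid points are uniformly bounded. So $\sum_xs_j(x)^2\phi(x)\to\int_\Omega\phi$ uniformly in these $j$, first for indicator functions $\phi$ of boxes and then for continuous $\phi$. The minimum above thus tends to $\Var(a)$. For large $n$, the left side of \eqref{eq:key} is at least $c\Var(a)/w^2$, and the result follows.
\end{proof}

A wide spectrum does not by itself force slow convergence. We now prove a bound on iteration counts that needs no assumption on the conditioning of the preconditioners. For a vector $\mathbf f$, define
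\[
\mathcal V_0(\mathbf f)=\{\cP\mathbf f:\cP\in\fA_\bS\},\qquad
\mathcal V_{k+1}(\mathbf f)=\operatorname{span}\{\cP\mathbf v,\ \cP\cT\mathbf v,\ \cP\cT^T\mathbf v:\ \cP\in\fA_\bS,\ \mathbf v\in\mathcal V_k(\mathbf f)\}.
\]
This space contains every iterate that a Krylov method with zero initial guess can form with $k$ products by $\cT$ or $\cT^T$ and preconditioners from $\fA_\bS$. The preconditioner may change at every step. Let
\[
\mathbf f_j=(s_j;\,-Ls_j;\,0;\dots;0),\qquad\mathbf u_j=\cT^{-1}\mathbf f_j .
\]
This is the problem with initial displacement $s_j$, zero initial velocity and no source.

\begin{theorem}\label{thm:iter}
Let $a(x)=\sum_{0\le l_\nu\le k_0}a_l\prod_\nu\cos(\pi l_\nu x_\nu)$ be positive and nonconstant. There is $c>0$ such that, for all large $n$, at least $cm$ of the indices $j$ satisfy
\[
\|\mathbf v-\mathbf u_j\|\ge c\|\mathbf u_j\|\qquad\text{for all }\mathbf v\in\mathcal V_k(\mathbf f_j),\quad k\le cn .
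\]
\end{theorem}
\begin{proof}
The product formulas for sines and cosines show that $K_as_j$ is a combination of the $s_{j'}$ with $|j'-j|_\infty\le k_0$. Indices that leave the admissible range are reflected at $0$ or $J$, which does not increase their distance from $j$. Let $\Pi_j$ be the orthogonal projector onto
\[
\mathbb C^n\otimes\operatorname{span}\{s_{j'}:|j'-j|_\infty\le(k+1)k_0\}.
\]
Then $\mathcal V_k(\mathbf f_j)\subset\ran\Pi_j$. The $l$th block of $\mathbf u_j$ is $\cos(l\Theta)s_j$ with $\Theta=\theta(K_a)$, so $\|\mathbf u_j\|^2\le n$. Since $|\lambda_j-\lambda_{j'}|\le Ch|j-j'|_\infty$,
\begin{equation}\label{eq:it1}
\Delta_j:=\|(I_n\otimes(K_1-\lambda_jI))\mathbf u_j\|^2\le C(k+1)^2h^2n+C\|(I-\Pi_j)\mathbf u_j\|^2 .
\end{equation}

We claim that $\sum_j\Delta_j\ge cmn$. Work in an orthonormal eigenbasis of $K_a$, with eigenvalues $\mu_i$ and $\theta_i=\theta(\mu_i)$. Let $X_{ii'}$ be the entries of $K_1$ in this basis. Then
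\begin{equation}\label{eq:it2}
\sum_j\Delta_j=\sum_{l=1}^n\|[K_1,\cos l\Theta]\|_F^2=\sum_{i,i'}|X_{ii'}|^2\sum_{l=1}^n(\cos l\theta_i-\cos l\theta_{i'})^2 .
\end{equation}
Call a pair $(i,i')$ \emph{far} if $|\mu_i-\mu_{i'}|>\varepsilon h$. Lemma \ref{lem:comm} with $b\equiv1$ has $B_{ii'}=h^{-1}(\mu_i-\mu_{i'})X_{ii'}$, so
\begin{align*}
cm\le\tr(\widetilde B^*B)&\le\varepsilon\|\widetilde B\|_F\|K_1\|_F+h^{-1}\|[K_a,\widetilde B]\|_F\Big(\sum_{\rm far}|X_{ii'}|^2\Big)^{1/2}\\
&\le C\varepsilon m+C\Big(m\sum_{\rm far}|X_{ii'}|^2\Big)^{1/2}.
\end{align*}
For a small fixed $\varepsilon$ this gives $\sum_{\rm far}|X_{ii'}|^2\ge cm$.

For a far pair, put $x=(\theta_i+\theta_{i'})/2$ and $y=|\theta_i-\theta_{i'}|/2$. Then $x\ge y\ge c/n$ and $x+y\le\pi/2$. The inner summand in \eqref{eq:it2} equals $4\sin^2(lx)\sin^2(ly)$. For $0<\varepsilon'<1$, the number of $l\le n$ with $\operatorname{dist}(lx,\pi\mathbb Z)<\varepsilon'$ is at most
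\[
\frac{\varepsilon'}x+\frac{nx+\varepsilon'}\pi\Big(1+\frac{2\varepsilon'}x\Big)\le\frac{nx}\pi+C\varepsilon'n ,
\]
and likewise for $y$. For a small fixed $\varepsilon'$, at least $n/4$ values of $l$ belong to neither exceptional set. The inner sum is therefore at least $cn$, which proves the claim.

If $k\le c'n$ with $c'$ small and $n$ is large, \eqref{eq:it1} now gives $\sum_j\|(I-\Pi_j)\mathbf u_j\|^2\ge cmn$. Each term is at most $n$. Hence at least $cm$ terms are at least $cn\ge c\|\mathbf u_j\|^2$.
\end{proof}

\subsection{Convergence analysis of the proposed preconditioned MINRES method}

We first turn an approximate diagonalization of $K$ into a positive definite preconditioner. Let $K$ be real symmetric positive definite, let $U$ be real orthogonal, and let $D=\sum_j\hat\mu_ju_ju_j^T$. Assume that, for some $\Lambda\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:H}
\|K\|,\|D\|\le\Lambda,\qquad\Lambda^{-1}K\preceq D\preceq\Lambda K,\qquad
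\big|\|K^{1/2}v\|-\|D^{1/2}v\|\big|\le\epsilon\|v\|\quad\text{for all }v .
\end{equation}
For parameters $\sigma,\eta>0$, put $\beta_j=\sigma+\min\{\eta,\theta(\hat\mu_j)\}$ and define
\begin{equation}\label{eq:P}
\cB=\sum_jp(e^{-\beta_j}Z,\hat\mu_j)^{1/2}\otimes u_ju_j^T,\qquad
\cW=\operatorname{diag}(e^{-\sigma(k-1)})_{k=1}^n\otimes I,\qquad
\cP=\cW\cB^T\cB\cW .
\end{equation}
The square root is the principal one, given by the binomial series of the factors in \eqref{eq:symbol}. It is a real lower triangular Toeplitz matrix. Thus $\cP\in\fA_U$ is real symmetric positive definite. It has the square root form of the ABAC preconditioner, but each mode is damped at a rate that matches the error in $D$.

\begin{lemma}\label{lem:damp}
There are constants $C_0\ge1$ and $C$, depending only on $\Lambda$, with the following property. If \eqref{eq:H} holds, $0<\sigma\le\min\{\epsilon,1\}$ and $\eta=C_0\epsilon$, then $\cP$ satisfies
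\[
\kappa_0\le C\epsilon/\sigma,\qquad\cond(\cP)\le C\sigma^{-2}e^{2\sigma n}.
\]
\end{lemma}

The proof is given in \ref{app}.

\begin{remark}\label{rem:factors}
With $D=K_1$, condition \eqref{eq:H} holds for $K_a$ with a constant $\epsilon\ge1$. Taking $\sigma=1$ gives $\kappa_0=\mathcal O(1)$ and $\log\chi=\mathcal O(n)$. So $\kappa_0$ alone can always be made bounded, at the price of an exponentially weighted norm. Alternatively, cut the time axis into windows of length about $n'\ge\log n$. This changes $\cT$ by a matrix of rank $\mathcal O(mn/n')$. Using the factors $\cW^{-1}\cB$ and $\cB\cW$ on each window gives $\kappa_R=\mathcal O(1)$ with $R=\mathcal O(mn/n')$ and $\log\chi=\mathcal O(n')$. In both cases the product in Definition \ref{def:Gamma} is $\mathcal O(n)$.
\end{remark}

Next we construct the transform. It is a local cosine transform with windows of about $\ell$ grid points, corrected on its lowest modes. The correction is needed for the spectral equivalence in \eqref{eq:H}.

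\begin{lemma}\label{lem:lct}
For each integer $4\le\ell<J$ there is a real orthogonal matrix $U_\ell$, depending only on $\ell,J,d$, with the following property. For every Lipschitz $a$ there is a matrix $D$, diagonalized by $U_\ell$, such that \eqref{eq:H} holds for $K=K_a$ with
\[
\epsilon=C\big(\ell^{-1}+\Lip(a)\,\ell h\big).
\]
The constants $C$ and $\Lambda$ depend on $a$ only through positive lower and upper bounds for $a$.
\end{lemma}
\begin{proof}
\emph{Step 1: folding in one dimension.} Split the nodes $1,\dots,J-1$ into $q=\lfloor(J-1)/\ell\rfloor$ consecutive blocks with lengths in $[\ell,2\ell)$. Neighbouring blocks are separated by a \emph{cut} at a half-integer $o$. Let $\gamma(t)=\frac\pi4\max\{1-4t/\ell,0\}$. For each cut and each half-integer $0<t<\ell/2$, set
\[
\begin{bmatrix}(Fv)(o+t)\\(Fv)(o-t)\end{bmatrix}
=\begin{bmatrix}\cos\gamma(t)&\sin\gamma(t)\\-\sin\gamma(t)&\cos\gamma(t)\end{bmatrix}
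\begin{bmatrix}v(o+t)\\v(o-t)\end{bmatrix},
\]
and leave all other entries unchanged. These pairs are disjoint, so $F$ is orthogonal.

Label edges by their midpoints and let $(\nabla v)(e)=v(e+\frac12)-v(e-\frac12)$, with $v(0)=v(J)=0$. Define $\nabla'$ in the same way, except that $(\nabla'v)(o)=-\sqrt2\,v(o-\frac12)$ at each cut. Every row of $\nabla'$ involves only one block, so $\nabla'^T\nabla'$ is block diagonal. Its blocks are second difference matrices with Dirichlet or Neumann end conditions, and each is diagonalized by a discrete sine or cosine transform \cite{Strang}. Let $Q$ be the direct sum of their eigenvector matrices.

Since $|\gamma'|\le\pi/\ell$, for integers $1\le k<\ell/4+1/2$ we have
\begin{align*}
(\nabla'Fv)(o+k)&\approx\cos\gamma(k)\,(\nabla v)(o+k)-\sin\gamma(k)\,(\nabla v)(o-k),\\
(\nabla'Fv)(o-k)&\approx\sin\gamma(k)\,(\nabla v)(o+k)+\cos\gamma(k)\,(\nabla v)(o-k),\\
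(\nabla'Fv)(o)&\approx(\nabla v)(o).
\end{align*}
Each error is a combination of at most four entries of $v$ with coefficients $\mathcal O(1/\ell)$. On all other edges $\nabla'Fv=\nabla v$. Hence there is an orthogonal matrix $\widetilde F$ on the edges, made of disjoint plane rotations, with
\begin{equation}\label{eq:fold}
\|\nabla'F-\widetilde F\nabla\|\le C/\ell .
\end{equation}

\emph{Step 2: freezing the coefficient.} In $d$ dimensions the blocks generate boxes. Let $\mathbf F=F^{\otimes d}$, and let $\nabla_\nu,\nabla'_\nu$ act in direction $\nu$. Let $\widetilde{\mathbf F}_\nu$ be $\mathbf F$ with its $\nu$th factor replaced by $\widetilde F$. We have $K_a=r^2\sum_\nu\nabla_\nu^TA_\nu\nabla_\nu$, where the diagonal matrix $A_\nu$ holds the values of $a$ at edge midpoints. Let $A'_\nu$ instead hold, for each row of $\nabla'_\nu$, the value of $a$ at the centre of its box. Put
\[
D_0=r^2\sum_\nu\mathbf F^T\nabla_\nu'^TA'_\nu\nabla'_\nu\mathbf F .
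\]
This matrix is diagonalized by $U^0=(F^TQ)^{\otimes d}$, which does not depend on $a$. The matrix $\widetilde{\mathbf F}_\nu$ has at most $2^d$ nonzero entries per row and column, and couples only points at distance $\mathcal O(\ell h)$. Therefore
\[
\|A_\nu'^{1/2}\widetilde{\mathbf F}_\nu-\widetilde{\mathbf F}_\nu A_\nu^{1/2}\|\le C\Lip(a)\ell h .
\]
Together with \eqref{eq:fold}, this gives
\begin{equation}\label{eq:D0}
\big|\|K_a^{1/2}v\|-\|D_0^{1/2}v\|\big|\le C\big(\ell^{-1}+\Lip(a)\ell h\big)\|v\| .
\end{equation}

\emph{Step 3: the lowest modes.} Let $V_1$ consist of the $q$ columns of $F^TQ$ that belong to the smallest eigenvalue of each block. These eigenvalues are $\mathcal O(\ell^{-2})$. Let $S_1$ consist of the first $q$ one-dimensional sine vectors. Put $V=V_1^{\otimes d}$ and $S=S_1^{\otimes d}$, and let $V_\perp$ hold the other columns of $U^0$. By \eqref{eq:D0} with $a\equiv1$ and the formula for $\lambda_j$,
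\begin{equation}\label{eq:low}
\|K_1^{1/2}V\|+\|K_1^{1/2}S\|\le C/\ell,\qquad K_1\succeq c\ell^{-2}I\ \text{ on }(\ran S)^\perp .
\end{equation}
Take a singular value decomposition $S_1^TV_1=X_1\Sigma_1Y_1^T$ and set $O=(Y_1X_1^T)^{\otimes d}$. Then $S^TVO=(X_1\Sigma_1X_1^T)^{\otimes d}$ is symmetric positive semidefinite. The matrix $G=S+VO$ satisfies $G^TG=2G^TVO=2(I+S^TVO)\succeq2I$. Hence the block reflector (cf.\ \cite{SP})
\[
H=I-2G(G^TG)^{-1}G^T
\]
is orthogonal and maps $VO$ to $-S$. By \eqref{eq:low}, $\|K_1^{1/2}(H-I)\|\le C/\ell$. Define the orthogonal matrix
\[
U_\ell=[\,S,\ HV_\perp\,].
\]
Let $D$ have the eigenvalue $\lambda_j$ on each column $s_j$ of $S$. On a column $Hv$ of $HV_\perp$, let its eigenvalue be $\langle D_0v,v\rangle+\ell^{-2}$.

For a unit vector $v=S\xi+HV_\perp\xi'$, the estimates above show that both $\|K_a^{1/2}v\|$ and $\|D^{1/2}v\|$ differ from $\|D_0^{1/2}V_\perp\xi'\|$ by at most $C(\ell^{-1}+\Lip(a)\ell h)$. This is the last condition in \eqref{eq:H}, and the norm bounds are clear.

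It remains to prove spectral equivalence. Changing $a$ changes $K_a$ and $D$ only within constant factors, so we may take $a\equiv1$. Then $K_1$ and $D$ both leave $\ran S$ invariant and agree there. On the complement, both $\|K_1^{1/2}v\|$ and $\|D^{1/2}v\|$ are at least $c\|v\|/\ell$, while their difference is at most $C\|v\|/\ell$. They are therefore comparable.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that either
\begin{enumerate}
\item[(a)] $U=\bS$ and $\epsilon_0=\delta(a)$, or
\item[(b)] $a$ is Lipschitz, $U=U_\ell$ with $4\le\ell<J$, and $\epsilon_0=\ell^{-1}+\Lip(a)\ell h$.
\end{enumerate}
Then there is a preconditioner $\cP\in\fA_U$ of the form \eqref{eq:P} with $\log\chi\le C\log n$ and $\kappa_0\le C(1+\epsilon_0n/\log n)$. In particular,
\[
\Gamma(K_a,U)\le C(\log n+\epsilon_0n).
\]
For every right-hand side and $0<\mathrm{tol}<1$, MINRES with $\cP$ reduces the Euclidean norms of the residual and of the error by the factor $\mathrm{tol}$ within
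\[
C\Big(1+\frac{\epsilon_0n}{\log n}\Big)\log\frac n{\mathrm{tol}}
\]
iterations. The constant $C$ depends on $a$ only through positive lower and upper bounds for $a$.
\end{theorem}
\begin{proof}
In case (a), let $D=\bar aK_1$ with $\bar a$ the mean of $a$. Then
\[
\big|\|K_a^{1/2}v\|-\|D^{1/2}v\|\big|\le\max|\sqrt a-\sqrt{\bar a}|\,\|K_1^{1/2}v\|\le C\delta(a)\|v\| .
\]
In case (b), take $D$ from Lemma \ref{lem:lct}. In both cases \eqref{eq:H} holds with $\epsilon=C\epsilon_0+\sigma$, where we choose $\sigma=(\log n)/n$. Lemma \ref{lem:damp} gives the bound on $\kappa_0$ and $\cond(\cP)\le Cn^4$. Since $N\le Cn^{d+1}$, we have $\log\chi\le C\log n$.

The iteration count follows from Lemma \ref{lem:std}(d). Indeed, passing to the Euclidean norm of the residual or the error costs a factor of at most $\cond(\cP)^{1/2}\cond(\cT)\le Cn^4$.
\end{proof}

With $\ell=\lceil\sqrt J\,\rceil$ and a fixed tolerance, part (b) gives $\mathcal O(\sqrt n)$ iterations for every Lipschitz coefficient. Combining this with Theorem \ref{thm:unc} determines the best order over all transforms.

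\begin{corollary}\label{cor}
Let $a,b\in C^2(\overline\Omega)$ with $a/b$ not constant. For all large $n$,
\[
c\sqrt n\le\inf_{U\text{ unitary}}\max\{\Gamma(K_a,U),\Gamma(K_b,U)\}\le C\sqrt n .
\]
\end{corollary}

\begin{remark}
Theorem \ref{thm:unc} is sharp along a whole family of transforms. Let $b\equiv1$ and $\sqrt n\le\ell\le n/\log n$. Theorem \ref{thm:upper} gives $\Gamma(K_1,U_\ell)\le Cn/\ell$ and $\Gamma(K_a,U_\ell)\le C\ell$, so the product has order $n$. For the sine transform the dependence on the contrast is also sharp. If $a=1+t\tilde a$ with $\tilde a$ fixed, continuous and nonconstant, and $t>0$ is small, then Theorems \ref{thm:sine} and \ref{thm:upper} give $ctn\le\Gamma(K_a,\bS)\le Ctn$ for large $n$, with $c,C$ independent of $t$.
\end{remark}

\subsection{Implementations}

A product with $\cY\cT$ costs $\mathcal O(N)$ operations. To apply $\cP^{-1}=\cW^{-1}\cB^{-1}\cB^{-T}\cW^{-1}$, we use three steps.
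\begin{enumerate}
\item[] Step 1: apply $\cW^{-1}$, and then $U^T$ at every time level.
\item[] Step 2: for each $j$, apply $B_j^{-1}B_j^{-T}$, where $B_j=p(e^{-\beta_j}Z,\hat\mu_j)^{1/2}$.
\item[] Step 3: apply $U$ at every time level, and then $\cW^{-1}$.
\end{enumerate}
The matrix $B_j^{-1}$ is triangular Toeplitz. By \eqref{eq:symbol}, its first column is a multiple of the convolution of two binomial series. It can be formed and applied by fast Fourier transforms in $\mathcal O(n\log n)$ operations.

For $U=U_\ell$, products with $U^0$ and $S$ and their transposes consist of plane rotations and fast trigonometric transforms. The matrix $O$ is a Kronecker product of $q\times q$ matrices, and $G^TG$ is diagonalized by $X_1^{\otimes d}$. Applying $O$ or $(G^TG)^{-1}$ therefore costs $\mathcal O(q^{d+1})$, which is $\mathcal O(m)$ when $\ell\ge\sqrt J$. The one $q\times q$ singular value decomposition does not depend on the medium and is computed once.

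Thus, for $\ell=\lceil\sqrt J\,\rceil$, a MINRES iteration takes $\mathcal O(N\log N)$ operations and has parallel depth $\mathcal O(\log N)$. No system with a variable-coefficient spatial matrix is solved. The total work exceeds that of time stepping; the gain is that $n$ sequential steps are replaced by $\mathcal O(\sqrt n)$. All statements refer to exact arithmetic.

\section{Examples}\label{sec:ex}

The following examples are consequences of the theorems. No numerical experiments were carried out for this paper.

\begin{example}
Let $d=2$ and $a(x)=(30+\sin^2x_1)(30+\sin^2x_2)$, as in \cite[Example 2]{LinHon}. The preconditioner used there is
\[
\cP_\alpha=(\mathcal C_\alpha^{1/2})^T\mathcal C_\alpha^{1/2}\in\fA_\bS,\qquad\mathcal C_\alpha=p(Z_\alpha,\bar aK_1),\qquad Z_\alpha=Z+\alpha e_1e_n^T,
\]
with $\bar a$ the mean of $a$ on the grid. The Taylor coefficients of $(1-2\zeta\cos\theta+\zeta^2)^{-1/2}$ are Legendre polynomials in $\cos\theta$, so they are bounded by $1$. Also $\|Z_\alpha^k\|\le\alpha^{\lfloor k/n\rfloor}$. For $0<\alpha\le1/2$ we obtain $\|\mathcal C_\alpha^{-1/2}\|\le2n$ and hence $\cond(\cP_\alpha)\le Cn^4$. Theorem \ref{thm:sine} now gives, for large $n$ and all $0\le R<N$,
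\[
\kappa_R\ge\frac{cn}{(1+R/m)\log n},\qquad\text{uniformly in }\alpha\in(0,1/2].
\]
So no choice of $\alpha\in(0,1/2]$ keeps the eigenvalue moduli of $\cP_\alpha^{-1}\cY\cT$ in a fixed compact subset of $(0,\infty)$, even after $\mathcal O(m)$ outliers are discarded. This does not contradict the counts reported in \cite{LinHon}. There $a$ varies by less than five percent and $n\le128$, whereas our bound is asymptotic. Theorem \ref{thm:iter} does not cover this coefficient.
\end{example}

\begin{example}
Let $a(x)=2+\cos\pi x_1$ in any dimension, and fix a sufficiently small tolerance for the relative error. By Theorem \ref{thm:iter}, the worst-case number of iterations with any preconditioner in $\fA_\bS$ is at least $cn$. Theorem \ref{thm:upper}(a) attains this order. With the transform $U_\ell$ and $\ell=\lceil\sqrt J\,\rceil$, Theorem \ref{thm:upper}(b) gives at most $C\sqrt n$ iterations, at the same order of cost per iteration. Here the two transforms are separated in their actual iteration counts.
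\end{example}

\section{Conclusions}

For the implicit leap-frog scheme on a cube with $\tau$ comparable to $h$, we have determined the best order of $\Gamma$ for transform based preconditioners. It is $n$ for the sine transform and any nonconstant continuous coefficient. It is $\sqrt n$ for a transform that must serve two nonproportional $C^2$ coefficients, and a damped local cosine preconditioner attains this order with MINRES.

To do better, a preconditioner must use a transform adapted to the medium or leave the algebras $\fA_U$. Exact shifted solves with $K_a$, as in \cite{LiuWu}, are of the first kind. Multilevel methods, redundant frames and diagonal rescalings are of the second kind, and our lower bounds do not cover them. We also leave open whether the $\sqrt n$ barrier holds for actual iteration counts with an arbitrary transform.

\appendix
\section{Proof of Lemma \ref{lem:damp}}\label{app}

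Here $\lesssim$ and $\asymp$ hide constants that depend only on $\Lambda$, and not on $C_0$. Between Hermitian matrices they refer to quadratic forms.

\emph{Reduction to symbols.} For a matrix function $F(z)=\sum_kF_kz^k$ holomorphic near the closed unit disc, put $F(Z)=\sum_kZ^k\otimes F_k$. This map is multiplicative. Moreover $\|F(Z)\|\le\max_{|z|=1}\|F(z)\|$, because $F(Z)$ is a section of the block Toeplitz operator with symbol $F$. We have $\cB=\widehat B(Z)$, where
\[
\widehat B(z)=\sum_jp(e^{-\beta_j}z,\hat\mu_j)^{1/2}u_ju_j^T
\]
is holomorphic and invertible near the closed disc. The following identities are immediate:
\[
\cW^{-1}\cY=e^{\sigma(n-1)}\cY\cW,\qquad\cB^{-T}\cY=\cY\cB^{-1},\qquad\cW\cT\cW^{-1}=p(e^{-\sigma}Z,K).
\]
Hence $\cP^{-1}\cY\cT$ is similar to the symmetric matrix
\[
(\cB\cW)^{-T}\cY\cT(\cB\cW)^{-1}=e^{\sigma(n-1)}\cY F(Z),\qquad F(z)=\widehat B(z)^{-1}p(e^{-\sigma}z,K)\widehat B(z)^{-1}.
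\]
The function $F^{-1}$ is also holomorphic near the closed disc. To bound $\kappa_0$, it suffices to prove that $\|F(z)\|\lesssim1$ and $\|F(z)^{-1}\|\lesssim\eta/\sigma$ for $|z|=1$.

Fix $z=e^{\pm\ii\omega}$ with $0\le\omega\le\pi$, and write $p_s(\mu)=p(e^{-s}z,\mu)$. For $0\le\mu\le\Lambda$ we have $\theta^2\asymp\mu$ and $\omega+\theta\le3\pi/2$. Thus \eqref{eq:symbol} gives
\begin{equation}\label{eq:ps}
|p_s(\mu)|\asymp(s+|\omega-\theta|)(s+\omega+\theta),\qquad0<s\le\pi .
\end{equation}
Define
\[
\varrho(\mu)=\big(\sigma+\min\{\eta,\theta\}+|\omega-\theta|\big)(\sigma+\omega+\theta),\qquad Q=\varrho(D).
\]
Then $|p_{\beta_j}(\hat\mu_j)|\asymp\varrho(\hat\mu_j)$. Since $\sigma^2\le\varrho\lesssim1$, we get $\cond(\cB)\lesssim1/\sigma$, which proves the bound on $\cond(\cP)$. Put
\[
\|X\|_-=\|Q^{-1/2}XQ^{-1/2}\|,\qquad\|X\|_+=\|Q^{1/2}XQ^{1/2}\| .
\]
It remains to show that
\begin{equation}\label{eq:goal}
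\|p_\sigma(K)\|_-\lesssim1,\qquad\|p_\sigma(K)^{-1}\|_+\lesssim\eta/\sigma .
\end{equation}
We use two elementary facts for a positive function $g$. If $|f|\le g$ and $g(K)\lesssim Q$, then $\|f(K)\|_-\lesssim1$. If $|f|\le1/g$ and $Q\lesssim g(K)$, then $\|f(K)\|_+\lesssim1$. Both follow by writing $f(K)$ as a contraction between two factors $g(K)^{1/2}$, respectively $g(K)^{-1/2}$.

\emph{Case 1: $\omega\le\eta$.} Here $\min\{\eta,\theta\}+|\omega-\theta|\ge\max\{\omega,\theta\}$, so
\[
\varrho(\mu)\asymp g(\mu):=(\sigma+\omega)^2+\mu .
\]
Since $g$ is affine, \eqref{eq:H} gives $g(K)\asymp g(D)\asymp Q$. Also
\[
\sigma+\omega+\theta\le3\eta+|\omega-\theta|\le(3\eta/\sigma)(\sigma+|\omega-\theta|).
\]
By \eqref{eq:ps}, $(\sigma/\eta)g\lesssim|p_\sigma|\lesssim g$, and \eqref{eq:goal} follows.

\emph{Case 2: $\omega>\eta$.} Here $\sigma\le\eta<\pi$ and $\min\{\eta,\theta\}+|\omega-\theta|\ge\eta$. Consequently
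\[
\varrho\asymp|p_\eta|\asymp\eta(\omega+\theta)+|\omega^2-\theta^2| .
\]
Let $g(\mu)=\eta(\omega+\mu/\omega)$. From $\eta\theta^2/\omega\le\eta\omega+|\omega^2-\theta^2|$ we get $g\lesssim\varrho$. Since $g$ is affine, $g(K)\lesssim g(D)\lesssim Q$. By \eqref{eq:H} and $\epsilon\le\omega$,
\[
|\langle(K-D)v,v\rangle|\le\epsilon\|v\|\big(2\|D^{1/2}v\|+\epsilon\|v\|\big)\le\frac{2\epsilon}\eta\langle g(D)v,v\rangle .
\]
Thus $\|K-D\|_-\lesssim1/C_0$. The difference $p_\eta(K)-p_\eta(D)$ is $K-D$ times a scalar of modulus at most $1$, and $\|p_\eta(D)\|_-+\|p_\eta(D)^{-1}\|_+\lesssim1$. For $C_0$ large enough, a Neumann series gives
\begin{equation}\label{eq:eta}
\|p_\eta(K)\|_-+\|p_\eta(K)^{-1}\|_+\lesssim1 .
\end{equation}
Next, $|\partial_sp_s|\le2(s+\omega)+\mu$, so $|p_\eta-p_\sigma|\le\eta(4\omega+\mu)\lesssim g$. With \eqref{eq:eta}, this proves the first bound in \eqref{eq:goal}.

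For the second bound, \eqref{eq:ps} gives $|p_\eta/p_\sigma|\lesssim\eta/\sigma$. The function $f=p_\eta(p_\eta-p_\sigma)/p_\sigma$ therefore satisfies $|f|\lesssim(\eta/\sigma)g$, so $\|f(K)\|_-\lesssim\eta/\sigma$. The identity
\[
p_\sigma(K)^{-1}=p_\eta(K)^{-1}+p_\eta(K)^{-1}f(K)\,p_\eta(K)^{-1}
\]
and \eqref{eq:eta} now give $\|p_\sigma(K)^{-1}\|_+\lesssim\eta/\sigma$. \qed

\end{document}
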